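# Learning fixed-depth neural networks from discriminative feature feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In discriminative feature feedback, a learner that misclassifies an instance is told a feature that separates it from an earlier example. We study a teacher whose concept is a neural network and whose feature is the halfspace computed by DeepLIFT, a standard explanation method. We show that binary classifiers given by ReLU networks of any fixed depth can then be learned efficiently, on any sequence of instances. With high probability, the number of mistakes is polynomial in the number of units, the number of bits of precision, and the inverse of the normalized margin. If the learner may also ask the teacher to compare earlier examples, the dependence on the margin disappears, and the bound is $\tilde O(s^D)$ for $s$ units, depth $D$ and logarithmic precision.

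We prove two converses, assuming that constant-depth threshold circuits can compute pseudorandom functions. No efficient learner improves the exponent $D$ by more than an additive constant. Beyond some constant depth, efficient learning is impossible from every efficient explanation method whose output is determined by its random seed and the function the network computes. Such methods include integrated gradients and sampled Shapley values.

## 1 Introduction

An explanation ought to teach more than a label. One way to test this is to take a concept class that is intractable to learn from labels and ask whether explanations make it tractable.

Dasgupta, Dey, Roberts and Sabato [12] proposed a protocol in which this question can be posed. The learner supports each prediction with a precedent: this loan application should be approved, because it resembles that one. When the prediction is wrong, the teacher points to a feature that tells the two cases apart. They gave an efficient learner for a teacher who sorts the instances into a small number of clusters and has one feature for each pair of clusters.

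Many of the teachers that now produce explanations are neural networks. A network has no short list of clusters, and it may explain every pair of instances differently. Networks are also a central example of what cannot be learned from labels: under cryptographic assumptions, one hidden layer already defeats every efficient distribution-free learner [11, 17].

A teacher free to say anything could simply dictate its weights, so the interesting question concerns explanation methods that are already in use. In this paper we show that one of them removes the barrier at every fixed depth, and that a broad class of others cannot.

### 1.1 Explaining the function versus explaining the computation

Several popular methods explain the output on an instance $x$ by comparing it with a reference instance $\hat x$, and so fit the protocol of [12]. They come in two kinds.

Integrated gradients [26], sampled Shapley values [18] and LIME [23] depend only on the function that the network computes. Sundararajan, Taly and Yan [26] call this property *implementation invariance* and propose it as an axiom.

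DeepLIFT [25] depends on how the function is computed. Its rescale rule replaces each nonlinearity by the secant through its values on $x$ and $\hat x$ (see also [1]). The network becomes an affine function that is correct on both instances. When their labels differ, the sign of this function is a discriminative feature. We call this *secant feedback*. DeepLIFT is criticized in [26] for violating the axiom. Our results show that an efficient method must violate it in order to teach deep networks.

### 1.2 Contributions

Our main result (Theorem 2) is an online algorithm that learns a network with $s$ units and depth $D$ from noiseless secant feedback. It works in the protocol of [12], with one comparison per mistake. With probability $1-\delta$ it makes at most
$$(sL)^{O(D)}\,\kappa^4\log(2/\delta)$$
mistakes. Here $L$ measures numerical range in bits, and $\kappa$ is an inverse normalized margin, as in the Perceptron bound. The weights need not be random or generic, the instances may be adversarial, and the input dimension does not appear explicitly. The theorem also covers smooth activations with bounded pre-activations, and the operations used in attention and normalization layers.

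If the learner may request comparisons between examples it has already seen, a deterministic variant makes at most $L^3(CsL^2)^D$ mistakes, for an absolute constant $C$.

We then give two lower bounds for efficient learners, both under a standard cryptographic assumption. The first (Theorem 7) shows that $s^{D-O(1)}$ mistakes are necessary at each fixed depth. The second (Theorem 8) shows that, at a certain constant depth, every efficient implementation-invariant method leaves the learner guessing at chance for any polynomial number of rounds. The networks used to prove this are efficiently learnable from secant feedback.

The algorithm rests on one structural fact. Although a network may produce exponentially many different explanations, their coefficient vectors form a tensor of small numerical rank. We show that this suffices for learning, even though the learner never finds a low-rank decomposition or any of the hidden units.

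### 1.3 Other related work

Robust algorithms for the cluster model were given in [13, 24]. Bar Oz, Lechner and Sabato [3] defined general teacher classes and characterized their optimal deterministic mistake bounds, without regard to computation. Our teacher is an instance of their definition, with halfspaces as features.

Known polynomial-time guarantees for networks use other resources. Milli et al. [19] reconstruct one hidden layer from gradient explanations at chosen points. Daniely and Granot [10] reach two hidden layers with membership queries, under conditions on the weights. At larger constant depth such queries do not suffice [8]. Other results assume nondegenerate weights and special input distributions [15], auxiliary labels that reflect intermediate computations [9], or access to an internal representation [6]. We know of no earlier polynomial guarantee from input-level explanations that holds at every fixed depth for worst-case weights and instances.

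Our proofs borrow several ideas. The prediction rule is an approximate, real-input form of a span program [16]. The connection between span programs and low-rank matrices indexed by positive and negative inputs is due to Gál [14], building on Razborov [22]. Measuring progress by rank is familiar from automata learning [5]. The small numerical rank of Cauchy matrices is classical [4]. Theorem 8 combines authenticated examples, as in [2], with the planting of a uniquely satisfiable formula, as in work on statistical obfuscation [7].

## 2 The feedback model

Suppose that a machine raises an alarm when two gauges disagree by more than 2. Its rule is the sign of
$$f(x)=\mathrm{ReLU}(x_1-x_2)+\mathrm{ReLU}(x_2-x_1)-2 .$$

- The reading $(4,1)$ arrives.
- The learner predicts "no alarm" and cites the earlier reading $(1,2)$.
- The teacher corrects it. The first unit receives $3$ and $-1$ on the two readings, so its secant has slope $3/4$. The second has slope $1/4$. With these secants in place, $f$ becomes $(x_1-x_2-1)/2$, and the feature is **gauge 1 exceeds gauge 2 by more than 1**.

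This feature is neither necessary nor sufficient for an alarm, and another pair of readings would produce another feature. The learner has to exploit the way that the features vary from pair to pair.

### 2.1 An abstract model of interaction

Let $\mathcal X$ be a subset of the Euclidean unit ball of $\mathbb R^n$, divided into positive instances $\mathcal X^+$ and negative instances $\mathcal X^-$. For each $p\in\mathcal X^+$ and $q\in\mathcal X^-$, the teacher has a halfspace that contains $p$ but not $q$. We write $m(p,q)$ for its normal vector, scaled so that
$$\langle m(p,q),\,p-q\rangle=1. \tag{1}$$
The learner can do this scaling itself. Throughout, $\kappa\ge1$ is an integer with $\|m(p,q)\|\le\kappa$ for all $p,q$.

**Definition 1 (Rank of a teacher)** *The teacher has $\varepsilon$-rank at most $r$ if there are functions $u_k:\mathcal X^+\to\mathbb R$ and $v_k:\mathcal X^-\to\mathbb R$ and vectors $c_k\in\mathbb R^n$ such that*
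$$\tilde m(p,q)=\sum_{k=1}^r u_k(p)\,v_k(q)\,c_k$$
*satisfies $\|m(p,q)-\tilde m(p,q)\|\le\varepsilon$ for all $p,q$.*

The decomposition is unknown to the learner. A teacher with one halfspace for each pair of clusters is the special case in which the $u_k$ and $v_k$ are cluster indicators.

### 2.2 The learning protocol

Figure 1 gives the protocol. The label of the first instance is supplied. Each later instance may be chosen by an adversary who has seen the whole interaction so far.

> - An instance $x_t$ arrives.
> - The learner predicts a label and cites an earlier instance $\hat x_t$ with that label.
> - If the prediction is wrong, the teacher says so and gives its halfspace for the pair $x_t,\hat x_t$.

*Figure 1: Round $t$ of the basic protocol.*

We also consider the protocol *with review*. Here the learner may, between rounds, request $m(p,q)$ for any positive $p$ and negative $q$ that have already appeared. In neither protocol does the learner construct instances of its own.

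### 2.3 When do the assumptions hold?

A network with $s\ge1$ units computes
$$z_j(x)=b_j+\langle c_j,x\rangle+\sum_{i<j}w_{ji}\,\sigma_i(z_i(x)),\qquad j=1,\dots,s+1 .$$
Its output is $f=z_{s+1}$, and $x$ is positive when $f(x)>0$. Skip connections are allowed. The *depth* $D$ is the largest number of units in a chain joined by nonzero weights. For a layered network this is the number of hidden layers.

For a pair $p,q$, the *slope* of unit $i$ is
$$\rho_i(p,q)=\frac{\sigma_i(z_i(p))-\sigma_i(z_i(q))}{z_i(p)-z_i(q)} .$$
If the denominator vanishes we use the derivative, with $\mathrm{ReLU}'(0)=0$. Define
$$g_j=c_j+\sum_{i<j}w_{ji}\,\rho_i\,g_i. \tag{2}$$
Induction on $j$ gives $z_j(p)-z_j(q)=\langle g_j,p-q\rangle$. The entries of $g_{s+1}$ are the DeepLIFT multipliers. Secant feedback is the halfspace $\{x: f(q)+\langle g_{s+1},x-q\rangle>0\}$, so that
$$m(p,q)=\frac{g_{s+1}}{f(p)-f(q)}. \tag{3}$$
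For a layered ReLU network without skip connections, $\|g_{s+1}\|$ is at most the product $\Lambda$ of the spectral norms of the weight matrices. If also $|f|\ge\gamma$ on $\mathcal X$, we can take $\kappa=\lceil\Lambda/(2\gamma)\rceil$.

**Definition 2 (Bounded network)** *Let $L\ge2$ be an integer. A network is $L$-bounded on $\mathcal X$ if $s<2^L$, all $|w_{ji}|$ and $\|c_j\|$ are at most $2^L$, $f$ takes values in $[2^{-L},2^L]$ on $\mathcal X^+$, and each unit is of one of the following kinds.*

- *It is a ReLU, and its pre-activation is always either zero or of magnitude in $[2^{-L},2^L]$.*
- *Its pre-activation stays in $[-H,H]$ for an integer $H\le L$, and $\sigma$ is analytic, with $|\sigma'|\le2^L$, at all complex points within distance 1 of this interval.*
- *It computes $z^2$, $1/z$ or $1/\sqrt z$, and its slope has magnitude at most $2^L$. In the last two cases its pre-activation stays in $[2^{-L},2^L]$.*

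For ReLU networks this is only a condition on precision. If weights, biases and inputs are $b$-bit fixed-point numbers, it holds with $L=O(D(b+\log(ns)))$. The second kind includes the logistic function, tanh, GELU and the exponential, once $L$ is a large enough multiple of $H$. Since a product is a difference of two squares, softmax attention and layer normalization can each be assembled from these units in constant depth, for values in the stated ranges.

**Lemma 1** *For an $L$-bounded network with $s$ units and depth $D$, secant feedback satisfies $\|m(p,q)\|\le2^{5DL}$. For every integer $K\ge L$, its $2^{7DL-K}$-rank is at most $3LK(1+9sLK/D)^D$.*

The proof is in Appendix A. What matters is that, at fixed depth, the rank grows only polylogarithmically with the accuracy.

## 3 A mistake-bounded learning algorithm

We now show that a teacher of small rank can be learned from efficiently, and deduce the following.

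**Theorem 2** *Suppose the target is an $L$-bounded network with $s$ units and depth $D$, the teacher gives secant feedback, and the learner knows $s,D,L$.*

*(a) In the basic protocol, a randomized learner that is also given $\kappa$ and $\delta$ makes at most $(sL)^{O(D)}\kappa^4\log(2/\delta)$ mistakes, with probability at least $1-\delta$.*

*(b) With review, a deterministic learner makes at most $L^3(CsL^2)^D$ mistakes, where $C$ is an absolute constant.*

*In each case the time per round is polynomial in the mistake bound, $n$, and the bit length of the instances and feedback.*

### 3.1 The algorithm

Take some positive examples $p_i$ and negative examples $q_j$. For a new instance $x$, consider the matrix with entries $\langle m(p_i,q_j),x-q_j\rangle$. If $x=p_i$, its $i$th row is all ones. If $x=q_j$, its $j$th column is all zeros. Our learner extends the second observation: it predicts "$-$" when some *affine combination* of the columns is nearly zero.

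The algorithm is given $r$ and $\kappa$. Let $B$ be the least positive integer with
$$2^{B-1}>(1+4000B^8\kappa^2)^{2r}.$$
Then $r\le B=O(r\log(2r\kappa))$. Set
$$\eta=\frac1{500B^5\kappa},\qquad \theta=8B\eta,\qquad \varepsilon=\frac{\eta}{8B^2},\qquad T=\left\lceil\frac{512B^4\kappa^2}{\eta^2}\ln\frac{2B^2}{\delta}\right\rceil .$$

The algorithm maintains:

- a list $q_1,\dots,q_N$ of negative examples, called *anchors*;
- a list of *rows*, each a vector in $(\mathbb R^n)^N$ with one block per anchor.

Call $a\in\mathbb R^N$ *admissible* if $\sum_ja_j=1$ and $\|a\|_1\le2B$. Define
$$U(x,a)=\big(a_j(x-q_j)\big)_{j\le N},\qquad M(p)=\big(m(p,q_j)\big)_{j\le N}.$$
The prediction rule, shown in Figure 2, is a linear program.

With review, the rows are the vectors $M(p)$ for the misclassified positive examples $p$. In the basic protocol the learner sees only one block of $M(p)$. It therefore builds each row as a weighted average over a batch of mistakes, with weights chosen so that the row points in a new direction.

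> **Initialization.** Predict the label of the first instance, citing that instance, until the first mistake. This gives a positive $p_0$ and a negative $q_1$. Start with the anchor $q_1$ and no rows.
>
> **Prediction on $x$.** If some admissible $a$ has $|\langle R,U(x,a)\rangle|\le\theta$ for every row $R$, predict "$-$" and cite a uniformly random anchor $q_j$. (With review, any anchor will do.) Otherwise predict "$+$" and cite $p_0$.
>
> **Updates with review.**
> - On a false negative, request $M(x)$ and add it as a row.
> - On a false positive, add $x$ as an anchor and extend each row $M(p)$ by requesting $m(p,x)$.
>
> **Updates in the basic protocol.**
> - On a false negative, round $a$ as described below and record the pair $(U(x,a),\hat M)$. Here $\hat M$ has $N\,m(x,q_j)$ in block $j$ and zeros elsewhere.
> - When there are $T$ records $(U_t,\hat M_t)$, form $\hat A=\frac1T\sum_tU_t\hat M_t^\top$. Let $U_*$ maximize $\|\hat AU_t\|$. Choose $\xi$ with $\|\xi\|\le1$ and $\langle\xi,\hat AU_*\rangle\ge\frac12\|\hat AU_*\|$. Add the row $\hat A^\top\xi$ and erase the records.
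> - On a false positive, add $x$ as an anchor and erase all rows and records.

*Figure 2: An algorithm that learns from a teacher of small rank.*

Rounding keeps the bit length of the rows from growing. We truncate $a_2,\dots,a_N$ towards zero and reset $a_1=1-\sum_{j\ge2}a_j$, which does not increase $\|a\|_1$. While $N\le B$, all rows have norm at most $4B^2\kappa$. So $O(\log(B\kappa))$ binary places suffice to keep $|\langle R,U(x,a)\rangle|\le2\theta$ for every row. For $\xi$ we can take $\hat AU_*$ divided by a suitable power of two.

### 3.2 Mistake bounds

**Theorem 3** *Suppose the teacher has $\varepsilon$-rank at most $r$, with $\varepsilon$ as in Section 3.1. With review, the algorithm of Figure 2 makes at most $2B$ mistakes and $B^2$ requests. In the basic protocol, with probability at least $1-\delta$, it makes at most $B^2T=O(B^{16}\kappa^4\log(B/\delta))$ mistakes.*

The proof has several steps. Define $\tilde M(p)$ like $M(p)$, with $\tilde m$ in place of $m$. For a fixed list of anchors, all the vectors $\tilde M(p)$ lie in one subspace $V$ of dimension at most $r$. For admissible $a$, positive $p$ and any $x\in\mathcal X$, we have
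$$\|U(x,a)\|\le4B,\qquad |\langle M(p)-\tilde M(p),U(x,a)\rangle|\le4B\varepsilon\le\eta. \tag{4}$$
By (1), $\langle M(p),U(p,a)\rangle=\sum_ja_j=1$. Hence
$$\langle\tilde M(p),U(p,a)\rangle\ge\tfrac12. \tag{5}$$

We first need a quantitative form of linear independence. In a sequence $\psi_1,\psi_2,\dots$ in a normed space, call $\psi_i$ *new* if it is at distance more than $\eta$ from every combination $\sum_{j<i}b_j\psi_j$ with all $|b_j|\le1$.

**Lemma 4** *In a normed space of dimension at most $2r$, a sequence of $B-1$ vectors of norm at most $8B^2\kappa$ cannot consist entirely of new vectors.*

PROOF: Let $Z_i$ be the set of points within distance $\eta$ of such a combination of $\psi_1,\dots,\psi_i$. It is convex and symmetric. If $\psi_{i+1}$ is new, then $Z_i+\psi_{i+1}$ and $Z_i-\psi_{i+1}$ are disjoint, since a common point would give $\psi_{i+1}\in\frac12(Z_i-Z_i)=Z_i$. Both sets lie in $Z_{i+1}$, so the volume at least doubles.

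Now $Z_0$ is the ball of radius $\eta$, and $Z_{B-1}$ lies in the ball of radius $\eta+8B^3\kappa$. If all the vectors were new we would have $2^{B-1}\le(1+4000B^8\kappa^2)^{2r}$, contrary to the choice of $B$. □

Next we bound the number of anchors. Say that a negative instance $x$ is *covered* by a list of anchors if some admissible $a$ satisfies $|\langle\tilde M(p),U(x,a)\rangle|\le\eta$ for all $p\in\mathcal X^+$.

**Lemma 5** *In any sequence $q_1,\dots,q_B$ of negative instances, some $q_i$ with $i\ge2$ is covered by its predecessors.*

PROOF: For negative $q$, define the function $F_q(p,x)=\langle\tilde m(p,q),x-q\rangle$ on $\mathcal X^+\times\mathcal X$. It has supremum norm at most $4\kappa$. It lies in the span of the $2r$ functions $u_k(p)\langle c_k,x\rangle$ and $u_k(p)$.

By Lemma 4, one of the differences $F_{q_i}-F_{q_1}$, $2\le i\le B$, is not new. So $F_{q_i}$ is within $\eta$ of $\sum_{j<i}a_jF_{q_j}$, where $|a_j|\le1$ for $j\ge2$ and $a_1=1-\sum_{j\ge2}a_j$. This $a$ is admissible. Evaluate both functions at $(p,q_i)$. The first gives $0$, and the second gives $\langle\tilde M(p),U(q_i,a)\rangle$. □

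These two lemmas settle the easier protocol.

**Proof of Theorem 3, with review:** If $x$ is covered, then by (4) the covering $a$ satisfies $|\langle M(p),U(x,a)\rangle|\le2\eta\le\theta$ for every row, and the prediction is "$-$". So no anchor is covered by its predecessors. By Lemma 5 there are at most $B-1$ anchors.

For false negatives, consider the functions $\tilde m(p,\cdot):\mathcal X^-\to\mathbb R^n$. They span a space of dimension at most $r$ and have supremum norm at most $2\kappa$. Suppose there are $B-1$ false negatives. By Lemma 4, the function of one of them, $x$, is within $\eta$ of a combination of the earlier ones with coefficients in $[-1,1]$. Let $a$ be the vector that led to the prediction on $x$. By (4), each earlier false negative $p$ has $|\langle\tilde M(p),U(x,a)\rangle|\le\theta+\eta$. Therefore
$$\langle\tilde M(x),U(x,a)\rangle\le B(\theta+\eta)+4B\eta<\tfrac12,$$
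contradicting (5).

Thus there are at most $B-2$ mistakes of each kind, and one during initialization. Each pair of a row and an anchor is requested once. □

In the basic protocol, a plain average of the vectors $\tilde M(p)$ over a batch could lose what is new in each of them. The next lemma shows that the matrix used in Figure 2 retains it.

**Lemma 6** *Let $M_1,\dots,M_T$ have norm at most $\mu$ and lie in a subspace $V$ of dimension at most $r$. Let $U_1,\dots,U_T$ satisfy $\langle M_t,U_t\rangle\ge\frac12$, and put $A=\frac1T\sum_tU_tM_t^\top$. Then $\max_t\|AU_t\|\ge1/(4r^2\mu)$.*

PROOF: Choose an orthonormal basis $(e_k)$ of $V$ that diagonalizes the quadratic form $e\mapsto\frac1T\sum_t\langle e,U_t\rangle^2$, and let $\lambda_k$ be its value at $e_k$. We have
$$\sum_k\langle e_k,Ae_k\rangle=\frac1T\sum_t\langle M_t,U_t\rangle\ge\frac12 .$$
So some $k$ has $\langle e_k,Ae_k\rangle\ge1/(2r)$. For this $k$, $\|Ae_k\|\ge1/(2r)$. The Cauchy–Schwarz inequality also gives $\langle e_k,Ae_k\rangle\le\mu\sqrt{\lambda_k}$, so $\lambda_k\ge1/(4r^2\mu^2)$. Since $A$ vanishes on $V^\perp$,
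$$\frac1T\sum_t\|AU_t\|^2=\sum_k\lambda_k\|Ae_k\|^2\ge\frac1{16r^4\mu^2}.\qquad\square$$

**Proof of Theorem 3, basic protocol:** A *batch* begins after initialization and whenever the records are erased. It is *complete* if it collects $T$ false negatives $x_1,\dots,x_T$. For a complete batch put $\tilde A=\frac1T\sum_tU_t\tilde M(x_t)^\top$. Call the batch *good* if $\|\hat A-\tilde A\|_F\le\eta$.

*Complete batches are good.* Consider a batch with $N\le B$. The instance $x_t$, the vector $U_t$, and the fact that the round is a false negative are all determined before the anchor is drawn. So the matrices $U_t(\hat M_t-M(x_t))^\top$ are martingale differences of Frobenius norm at most $8B^2\kappa$. (Pad with zeros if the batch is never completed.)

Pinelis [21, Theorem 3.5] shows that a sum of $T$ martingale differences in a Hilbert space, each of norm at most $b$, has norm at least $y$ with probability at most $2e^{-y^2/(2Tb^2)}$. For $y=T\eta/2$ this is at most $\delta/B^2$. Replacing $M$ by $\tilde M$ moves the average by at most $4B^2\varepsilon=\eta/2$. Hence, with probability at least $1-\delta$, every complete batch with $N\le B$ among the first $B^2$ batches is good. Assume this from now on.

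We claim that the algorithm never holds $B$ anchors or $B-1$ rows. Suppose otherwise, and consider the run up to the first such moment. Fewer than $B^2$ batches have been used, so all the complete ones are good. Each row $R=\hat A^\top\xi$ is therefore within $\eta$ of
$$\tilde R=\tilde A^\top\xi=\frac1T\sum_t\langle\xi,U_t\rangle\,\tilde M(x_t). \tag{6}$$
The coefficients $\langle\xi,U_t\rangle$ have magnitude at most $4B$, and $\|\tilde M(x_t)\|\le2B\kappa$. So $\tilde R\in V$ and $\|\tilde R\|\le8B^2\kappa$.

*There are fewer than $B$ anchors.* If $x$ is covered by means of $a$, then (6) gives $|\langle\tilde R,U(x,a)\rangle|\le4B\eta$. It follows that $|\langle R,U(x,a)\rangle|\le8B\eta=\theta$ for every row, and $x$ is classified correctly. No anchor is covered by its predecessors, and Lemma 5 applies.

*There are fewer than $B-1$ rows.* Consider a row $R$ as it is added. By (5) and Lemma 6 with $\mu=2B\kappa$,
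$$\max_t\|\tilde AU_t\|\ge\frac1{8B^3\kappa}\ge62B^2\eta .$$
Hence
$$\langle\tilde R,U_*\rangle\ \ge\ \tfrac12\|\hat AU_*\|-4B\eta\ \ge\ \tfrac12(62B^2\eta-4B\eta)-4B\eta\ \ge\ 25B^2\eta .$$
Every older row $R'$ in the list was present when $U_*$ was recorded, so $|\langle\tilde R',U_*\rangle|\le2\theta+4B\eta=20B\eta$. If $\tilde R$ were not new relative to the vectors $\tilde R'$, we would have
$$\langle\tilde R,U_*\rangle\le20B^2\eta+4B\eta\le24B^2\eta .$$
So each $\tilde R$ is new, and Lemma 4 applies. This proves the claim.

There are thus at most $B-1$ lists of anchors, at most $B-1$ batches for each, and at most $T$ false negatives per batch. Together with the remaining mistakes, of which there are fewer than $B$, the total is at most $B^2T$. □

We can now return to networks.

**Proof of Theorem 2:** By Lemma 1 we may assume $\kappa\le2^{5DL}$. In part (b) we use $\kappa=2^{5DL}$. Apply the lemma with $K=C_0DL$ for an integer constant $C_0$. This gives accuracy $2^{(7-C_0)DL}$ with rank
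$$r=3C_0DL^2(1+9C_0sL^2)^D .$$
Since $s<2^L$, the parameters of Section 3.1 satisfy $\log(1/\varepsilon)=O(D(L+\log C_0))$. So for a large enough absolute constant $C_0$, the accuracy is at least as good as $\varepsilon$, and Theorem 3 applies. Finally $B=O(rDL)$, so $2B\le L^3(CsL^2)^D$ for an absolute constant $C$. Each round requires one linear program and rational arithmetic on data of polynomial size. □

The teacher need not compute exactly. Rounding $m$ to within $\varepsilon'\le1/4$ and rescaling to restore (1) moves it by at most $6\kappa\varepsilon'$. For $\varepsilon'=2^{-C'DL}$ with $C'$ large, this is absorbed in the approximation above.

The basic protocol also tolerates sparser feedback. Its analysis uses only that the returned vector has norm at most $\kappa$ and conditional mean $m(x,q_j)$. So the teacher may name a *single coordinate* $i$, chosen with probability $|m_i|/\|m\|_1$, together with the weight $\mathrm{sign}(m_i)\|m\|_1$. Theorem 3 then holds with $\kappa$ a bound on $\|m\|_1$.

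## 4 Lower bounds

Our lower bounds use the following assumption. Naor and Reingold [20] showed that it follows from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers.

**Assumption P** *There are a constant $D_1\ge1$ and a family of functions $F_k:\{0,1\}^\lambda\to\{0,1\}$ with the following properties. Keys $k$ can be sampled, and $F_k$ evaluated, in polynomial time. Each $F_k$ has a threshold circuit of depth $D_1$, polynomial size and polynomially bounded integer weights. No probabilistic polynomial-time oracle algorithm distinguishes $F_k$ from a random function with non-negligible advantage.*

In this section the target networks have size polynomial in $\lambda$. A learner is *efficient* if it spends time $\mathrm{poly}(\lambda,t)$ on round $t$, including any requests it makes afterwards. The instances are Boolean vectors. We leave implicit the rescaling by $1/n$ that puts them in the unit ball.

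When $L=O(\log s)$ and $D$ is fixed, Theorem 2(b) gives $\tilde O(s^D)$ mistakes. The next result, proved in Appendix B, shows that this exponent is nearly the right one.

**Theorem 7** *Under Assumption P, fix $D>D_1$ and an efficient learner that receives secant feedback with review. For arbitrarily large $s$, there are an $O(\log s)$-bounded ReLU network, with at most $s$ units and depth at most $D$, and a sequence of instances on which the learner's expected number of mistakes is at least*
$$\big(\tfrac12-o(1)\big)\Big(\frac{s}{3D}\Big)^{D-D_1}.$$

We turn to other ways of explaining. An *explanation method* is an algorithm that takes a ReLU network, a query string (for instance, a pair of points) and a random tape, and outputs a string. We call it *efficient and invariant at depth $D$* if, on networks of depth at most $D$:

- it runs in polynomial time;
- for every query and every random tape, it gives the same output on any two networks that compute the same function on $\mathbb R^n$.

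This covers methods that treat the network as a black box, such as occlusion, LIME and sampled Shapley values, with the sampling budget given in unary in the query. It covers gradients, taken as one-sided derivatives at kinks. It also covers exact integrated gradients, because a network of fixed depth has polynomially many linear pieces on a segment.

**Theorem 8** *Under Assumption P, let $D_0=D_1+5$. There is a family of $O(\log\lambda)$-bounded ReLU networks, of depth at most $D_0$ and fixed polynomial size, with the following property. Take any explanation method that is efficient and invariant at depth $D_0$, any efficient learner that may put arbitrary queries to the method between rounds, and any integer $c\ge1$. Then for some network in the family and some sequence of $\lambda^c$ instances, the learner's expected number of mistakes is at least $(\frac12-o(1))\lambda^c$.*

The proof is in Appendix C. By Lemma 1 these networks have $\kappa=\mathrm{poly}(\lambda)$. So Theorem 2(a) learns the same family from secant feedback with a fixed polynomial number of mistakes.

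## 5 Conclusions and further directions

Discriminative feature feedback was introduced to find out whether simple explanations can overcome computational barriers to learning. For neural networks of fixed depth they can, and an existing explanation method suffices. Under Assumption P, an efficient method with this property must reveal something about how the network is implemented. There is also a consequence for confidentiality: a party that releases DeepLIFT multipliers against references of the recipient's choice is, in principle, releasing its classifier.

Several questions remain. The polynomial in Theorem 2(a) has a large degree, and we do not know whether the basic protocol can match the bound obtained with review. Our analysis assumes correct labels, and it would be useful to handle a constant rate of exceptions. Finally, the learned classifier is a linear program built from the teacher's explanations. Can one efficiently recover a network of about the teacher's size instead?

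## A Proof of Lemma 1

A *product term* is a function of two arguments of the form $u(\cdot)v(\cdot)$. We approximate first $1/(a+b)$, then the slopes, and then the whole explanation by short sums of product terms.

**Lemma 9** *For every integer $K\ge1$, there is a sum of $(2L+1)K$ product terms that approximates $1/(a+b)$ with relative error at most $3^{-K}$, for all $a\in[2^{-L},2^L]$ and $b\ge0$.*

PROOF: Let $t$ be the least power of two with $t\ge a$. Put $\alpha=\frac{t-a}{t+a}$ and $\beta=\frac{t-b}{t+b}$. Then $0\le\alpha\le\frac13$ and $|\beta|\le1$. Since $1-\alpha\beta=\frac{2t(a+b)}{(t+a)(t+b)}$,
$$\sum_{k=0}^{K-1}\frac{2t\,\alpha^k}{t+a}\cdot\frac{\beta^k}{t+b}=\frac{1-(\alpha\beta)^K}{a+b}.$$
For each fixed $t$, the left side is a sum of $K$ product terms. Multiply by the indicator that $a\in(t/2,t]$, and sum over the $2L+1$ possible values of $t$. □

**Lemma 10** *In an $L$-bounded network, every slope satisfies $|\rho_i|\le2^L$. For every integer $K\ge L$, it is uniformly within $2^{-K}$ of a sum of at most $9LK$ product terms in $(p,q)$.*

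PROOF: Write $z=z_i(p)$ and $z'=z_i(q)$.

For a ReLU, the slope lies in $[0,1]$ and equals
$$\mathbf 1[z\ge0]\,\mathbf 1[z'>0]+\mathbf 1[z>0]\,\mathbf 1[z'\le0]\,\frac{z}{z+|z'|}+\mathbf 1[z<0]\,\mathbf 1[z'>0]\,\frac{z'}{|z|+z'} .$$
Apply Lemma 9 to the two denominators. This uses $1+2(2L+1)K$ terms.

For an analytic unit, the slope is $\int_0^1\sigma'(z'+t(z-z'))\,dt$. The set of complex points within distance 1 of $[-H,H]$ is convex. So for fixed $z'$, the slope is analytic in $z$ on this set and bounded by $2^L$. Expand it in a Taylor series about the integer nearest to $z$. By Cauchy's estimate the coefficients have magnitude at most $2^L$, so the error after $3K$ terms is at most $2^{L+1-3K}\le2^{-K}$. There are at most $2L+1$ centers, and for each center the coefficients depend only on $z'$.

For $z^2$, $1/z$ and $1/\sqrt z$, the slopes are
$$z+z',\qquad -\frac1{zz'},\qquad -\frac1{\sqrt{zz'}\,(\sqrt z+\sqrt{z'})}.$$
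The first two are already sums of product terms. For the third, Lemma 9 with $2K$ in place of $K$ gives error at most $2^L3^{-2K}\le2^{-K}$. □

**Proof of Lemma 1:** Unrolling (2) and (3) writes $m(p,q)$ as a sum over chains of units $j_1<\dots<j_k$, with $0\le k\le D$. The term of a chain is
$$\frac{\rho_{j_1}\cdots\rho_{j_k}}{f(p)-f(q)}\cdot\big(w_{s+1,j_k}\,w_{j_k,j_{k-1}}\cdots w_{j_2,j_1}\,c_{j_1}\big),$$
and the empty chain contributes $c_{s+1}/(f(p)-f(q))$. The vector in parentheses does not depend on $p$ or $q$, and has norm at most $2^{L(D+1)}$.

Define the level of a unit as the length of the longest chain ending at it, and let $s_\ell$ be the number of units at level $\ell$. A chain has at most one unit from each level. So for $y\ge0$,
$$\sum_{\text{chains}}y^{\text{length}}\le\prod_{\ell=1}^D(1+s_\ell y)\le(1+sy/D)^D. \tag{7}$$
In particular there are at most $2^{DL}$ chains. Since $f(p)-f(q)\ge2^{-L}$,
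$$\|m\|\le2^{DL}\cdot2^{DL}\cdot2^L\cdot2^{L(D+1)}\le2^{5DL}.$$

Now replace each slope using Lemma 10. Replace $1/(f(p)-f(q))$ using Lemma 9, with $a=f(p)$ and $b=-f(q)$. A product of product terms is a product term. By (7) with $y=9LK$, the result has the form in Definition 1 with at most $3LK(1+9sLK/D)^D$ terms.

Each chain has at most $D+1$ scalar factors. Each factor changes by at most $2^{L-K}$ and remains bounded by $2^{L+1}$. The total error is therefore at most
$$2^{DL}\cdot2^{L(D+1)}\cdot(D+1)\,2^{(L+1)D}\,2^{L-K}\le2^{7DL-K}.\qquad\square$$

## B Proof of Theorem 7

We place layers above a pseudorandom function that pass its value through but hide its multipliers.

A threshold gate with integer pre-activation $z$ can be written as $\mathrm{ReLU}(z)-\mathrm{ReLU}(z-1)$. So $y_0=F_k(\tau)$ is computed on Boolean inputs $\tau$ by a ReLU network of depth $D_1$. Let $w=\mathrm{poly}(\lambda)$, with $w\ge\lambda$, bound its number of units for all keys. Put $d=D-D_1$.

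An instance is $(\tau,e^1,\dots,e^d)$, where each *tag* $e^\ell\in\{0,1\}^w$ has exactly one nonzero coordinate. The sequence runs through all $w^d$ tuples of tags, and $\tau$ encodes the round number. Let $(\alpha_2,\alpha_3,\alpha_4)=(3,-12,10)$, so that
$$\sum_{j=2}^4\alpha_j=1,\qquad \sum_{j=2}^4\frac{\alpha_j}{j}=0,\qquad \sum_{j=2}^4\frac{\alpha_j}{j+1}=0. \tag{8}$$
Define
$$y_\ell=\sum_{i=1}^w\sum_{j=2}^4\alpha_j\,\mathrm{ReLU}\big(y_{\ell-1}-j(1-e^\ell_i)\big)\quad(1\le\ell\le d),\qquad f=y_d-\tfrac12 .$$
On every instance $y_\ell=y_0$, so the label is $F_k(\tau)$. The network has depth at most $D$ and at most $s=(3d+1)w\le3Dw$ units. It is $O(\log s)$-bounded.

Consider two distinct instances with labels $y,y'\in\{0,1\}$. Let $g(y_\ell)$ denote the multiplier vector of $y_\ell$, defined as in (2). It has the form
$$g(y_\ell)=\mu_\ell\,g(y_{\ell-1})+h_\ell .$$
Here $\mu_\ell$ is the sum of the slopes in layer $\ell$, weighted by the $\alpha_j$, and $h_\ell$ is supported on the coordinates of $e^\ell$. Both can be computed from the tags and the two labels.

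The instances have different tags in some layer $\ell$. We claim that $\mu_\ell=0$ there. A coordinate $i$ that is zero in both tags contributes nothing, because its units have negative pre-activations on both instances. At the coordinate that is nonzero in the first tag, the pre-activations are $y$ and $y'-j$, so the slope is $y/(y-y'+j)$. Depending on the labels, this is $0$ for all $j$, or $1/j$ for all $j$, or $1/(j+1)$ for all $j$. In each case the weighted sum vanishes by (8). The coordinate that is nonzero in the second tag is handled symmetrically.

It follows that $g(y_d)$ does not depend on $g(y_0)$. All feedback can thus be computed from the tags and the labels already revealed, and the interaction can be simulated in polynomial time with oracle access to $F_k$.

With a random function in place of $F_k$, each prediction is wrong with probability $1/2$. By Assumption P, the expected fraction of mistakes for a random key is at least $\frac12-o(1)$, and so the same holds for some fixed key. The number of rounds is $w^d\ge(s/(3D))^{D-D_1}$. □

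## C Proof of Theorem 8

We use functions that are positive on polynomially many pseudorandom points. Such a function has both a small network and a large lookup table, and an invariant method cannot tell them apart. We then show that a method whose answers depend on an unseen entry of the table can detect whether a formula is satisfiable.

**From circuits to real functions.** Let $G:\{0,1\}^n\to\{0,1\}$ be given by a threshold circuit with integer weights. Replace its gates by pairs of ReLUs as in Appendix B. This gives a network $\bar G$ that agrees with $G$ on Boolean inputs and takes values in $[0,1]$ everywhere. Put
$$\mathrm{rd}(x)_i=\mathrm{ReLU}(3x_i-1)-\mathrm{ReLU}(3x_i-2),\qquad \Delta(x)=\sum_i\min(|x_i|,|x_i-1|).$$
Both are computed by one layer of ReLUs. Define
$$f_G(x)=\mathrm{ReLU}\big(\bar G(\mathrm{rd}(x))-3\Delta(x)\big)-\tfrac12 .$$
If $\Delta(x)<\frac13$, then $\mathrm{rd}(x)$ is the Boolean point nearest to $x$. Otherwise $f_G(x)=-\frac12$. So the function $f_G$ on $\mathbb R^n$ depends only on $G$, and not on the circuit. The construction takes polynomial time and adds 2 to the depth. On Boolean inputs, $f_G=G-\frac12$.

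All circuits below have depth at most $D_1+3$. By invariance, the method's answers are then the same for any two circuits that compute the same $G$.

**The hard networks.** Let $J=\lambda^c$. Let $\ell$ be a polynomial in $\lambda$, specified below, that does not depend on $c$. A *table* is a list $(u_t,y_t)_{t=1}^J$ with $u_t\in\{0,1\}^\ell$ and $y_t\in\{0,1\}$. It defines the instances $x_t=(t,u_t)\in\{0,1\}^{\lambda+\ell}$, which are presented in order. It also defines the function $G$ that equals 1 exactly on the points $x_t$ with $y_t=1$.

A key $k$ defines a table whose $t$th entry consists of the bits $F_k(t,i)$ for $0\le i\le\ell$, with the pair $(t,i)$ encoded in $\lambda$ bits. The corresponding $G$ has a threshold circuit of depth $D_1+3$. On input $(\tau,u)$, the circuit checks that $1\le\tau\le J$, that $u=u_\tau$, and that $y_\tau=1$. Its size and weights are bounded by a polynomial independent of $c$. The networks $f_G$ built from these circuits form our family. Their pre-activations on Boolean inputs are polynomially bounded multiples of $\frac12$, so they are $O(\log\lambda)$-bounded.

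The same $G$ is computed by a DNF formula read off from the table. By invariance, the entire interaction can therefore be simulated in polynomial time from the table alone. By Assumption P, the expected fraction of mistakes changes only negligibly if we use a uniformly random table instead.

**Random tables.** Draw a random table and a uniform index $t\in\{2,\dots,J\}$. Let $G^0$ and $G^1$ be the functions obtained by setting $y_t$ to 0 and to 1. Run the interaction on both, with the same random tapes, until just before $x_t$ arrives. Let $\pi$ be the probability that the two transcripts differ.

When the transcripts agree, the learner makes the same prediction on $x_t$ in both runs, and it is wrong in one of them. So the expected number of mistakes is at least $(J-1)(1-\pi)/2$. It remains to show that $\pi$ is negligible.

**Bounding $\pi$.** We construct a distinguisher for $F_k$. Let $h$ be the key length. Query the oracle at $h+\lambda$ fixed points, and build a circuit that tests whether a given key agrees with all the answers.

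The isolation theorem of Valiant and Vazirani [27] adds random parity constraints to a circuit on $h$ variables so that, if it was satisfiable, exactly one solution remains with probability $\Omega(1/h)$. Apply it. Then convert the circuit to a CNF formula $\psi$ with one extra variable per gate, which preserves the number of solutions. Choose $\ell$ to bound the number of variables, and pad $\psi$ to exactly $\ell$ variables by forcing the unused ones to zero.

If the oracle is $F_k$, then $\psi$ has a unique solution with probability $\Omega(1/h)$. If the oracle is random, then $\psi$ is satisfiable with probability at most $2^{-\lambda}$.

The distinguisher now draws its own random table, an index $t$ as above, and a uniform $v\in\{0,1\}^\ell$. It forms the depth-3 circuit
$$G^\psi(\tau,u)=G^0(\tau,u)\ \vee\ \big([\tau=t]\wedge\psi(u\oplus v)\big).$$
It simulates the interaction on $G^0$ and on $G^\psi$, with the same tapes, until just before round $t$. It accepts if the transcripts differ.

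- If $\psi$ is unsatisfiable, then $G^\psi=G^0$, and by invariance the distinguisher rejects.
- If $\psi$ has a unique solution $u^*$, then $G^\psi$ is the function $G^1$ of the table in which $u_t$ is replaced by $u^*\oplus v$. This table is again uniformly random, and neither $G^0$ nor the first $t-1$ instances involve $u_t$. By invariance, the distinguisher accepts with probability exactly $\pi$.

Its advantage is thus at least $\Omega(\pi/h)-2^{-\lambda}$, and Assumption P implies that $\pi$ is negligible. The expected number of mistakes for a random key is therefore at least $(\frac12-o(1))\lambda^c$, and some fixed key attains this. □
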